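# The Exact Sample Complexity of LIME and GLIME

Claude

*Autonomous unpublished manuscript*

## Abstract

LIME and GLIME-Binomial converge to the same explanation. Tan, Tian and Li bounded the number of samples that suffices for each, and inferred from the two upper bounds that LIME is exponentially slower. We determine both sample complexities, leading constants included, at a fixed kernel width as the number of features $d$ grows. For LIME, one formula gives the limiting worst-case error in terms of the sample size and the ridge penalty. It shows that a fixed positive penalty strictly raises the exponential rate. It also shows that an explicit vanishing penalty makes LIME asymptotically minimax among all estimators that use uniform masks. GLIME-Binomial needs $(1+o(1))\,d\,(1+\epsilon^{-2}\cosh^2(1/(2\sigma^2)))$ samples for accuracy $\epsilon$ at width $\sigma$. We further prove bounds valid for all $d$ and $\sigma$. They reduce the factor $d^5e^{4/\sigma^2}$ in the GLIME-Binomial guarantee to $d\,e^{1/\sigma^2}$, which is optimal.

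## 1 Introduction

How many perturbed images does LIME need to reach its limiting explanation? Is that cost caused by the ridge penalty or by the way masks are drawn? How much does a better sampling distribution save?

LIME [2] fits a linear model to the predictions on uniformly masked inputs, using a kernel to downweight distant masks. Tan, Tian and Li [1] introduced the GLIME framework, whose instance GLIME-Binomial samples from the kernel directly. They bounded the number of samples sufficient for Euclidean error $\epsilon$ with probability $1-\delta$. The table compares their bounds with ours for a constant penalty $\lambda>0$. Here $p=1/(1+e^{-1/\sigma^2})$, $v=p(1-p)$, and $W$ is a constant depending on $\sigma$, defined in (3).

| | LIME | GLIME-Binomial |
|---|---|---|
| Sufficient order in [1] | $\epsilon^{-2}d^52^{4d}e^{4/\sigma^2}\log\frac{4d}\delta$ | $\epsilon^{-2}d^5e^{4/\sigma^2}\log\frac{4d}\delta$ |
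| Sufficient order here | $(2p)^d\big(\epsilon^{-2}d\log\frac1\delta+\epsilon^{-1}\sqrt d\,e^{1/\sigma^2}\big)$ | $\epsilon^{-2}d\,e^{1/\sigma^2}\log\frac1\delta$ |
| Exact as $d\to\infty$ | $\dfrac{\lambda(W-\epsilon)}{v\epsilon}(2p)^d$ | $d\Big(1+\dfrac1{4v\epsilon^2}\Big)$ |

For LIME we quote the appendix of [1], whose bound is stronger than the one in its main text.

This paper makes the following contributions.

- We compute the limiting worst-case error of LIME as a function of sample size and penalty. This separates the cost of regularization from the cost of uniform sampling and identifies an optimal penalty.
- We find the exact sample complexity of GLIME-Binomial, GLIME-Gauss, GLIME-Laplace and GLIME-Uniform. Together with the first result, this proves the exponential separation and determines its size.
- We give finite-sample bounds for a family of methods containing LIME and GLIME-Binomial. For GLIME-Binomial they are tight at fixed confidence for every dimension, width and penalty.

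## 2 Preliminary

### 2.1 Notations

Let $d\ge2$. A mask is a vector $z\in\{0,1\}^d$, and $k=k(z)$ is its number of zeros. Once the image and the reference are fixed, the model is an arbitrary function $f:\{0,1\}^d\to[0,1]$. Set
$$
p=\frac1{1+e^{-1/\sigma^2}},\qquad q=1-p,\qquad v=pq=\frac1{4\cosh^2(1/(2\sigma^2))},\qquad \omega=\sqrt{\min\{d,1/q\}}.
$$
Under the distribution $\mu_t$, coordinates are independently zero with probability $t$, and $\mathbb E_t$ is the corresponding expectation.

We write $\mathbf e=\mathbf 1/\sqrt d$ and $\Pi=I-\mathbf e\mathbf e^\top$. Unmarked norms are Euclidean or operator norms, and $\Phi$ is the standard normal distribution function. The constants $c,C>0$ are absolute unless stated otherwise. All $o(1)$ and $o_P(1)$ terms are uniform in $f$.

### 2.2 A brief introduction to LIME and GLIME

**Sample generation.** For $s\in[q,1/2]$, draw $z_1,\dots,z_n$ independently from $\mu_s$ and use the weights $\pi_s(z)=\big(\frac{q(1-s)}{ps}\big)^{k(z)}$. The choice $s=1/2$ gives $\pi_s=e^{-k/\sigma^2}$, which is LIME. The choice $s=q$ gives $\pi_s=1$, which is GLIME-Binomial.

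**Feature attributions.** As in [1], the surrogate has no intercept:
$$
\hat w=\arg\min_u\ \sum_{i=1}^n\pi_s(z_i)\big(f(z_i)-u^\top z_i\big)^2+\lambda\|u\|^2. \tag{1}
$$
Ties are broken by minimum norm. Define
$$
Z=\mathbb E_s\pi_s=\Big(\frac{1-s}p\Big)^d,\qquad \chi=\frac{\mathbb E_s\pi_s^2}{Z^2}=\Big(1+\frac{(s-q)^2}{s(1-s)}\Big)^d\le\frac1Z,\qquad \tau=\frac\lambda{nZ}.
$$
Since $\pi_s\mu_s=Z\mu_q$, the population version of (1) is solved by
$$
w_\tau=(\Sigma+\tau I)^{-1}\mathbb E_q[fz],\qquad \Sigma=\mathbb E_q[zz^\top]=v\Pi+(v+p^2d)\,\mathbf e\mathbf e^\top. \tag{2}
$$
For fixed $\lambda$ and every $s$, the estimate converges to $w=w_0$ as $n\to\infty$.

**Sample complexity.** Let $N$ be the least integer such that $\mathbb P(\|\hat w-w\|>\epsilon)\le\delta$ for all $n\ge N$ and all $f$. We use the same definition for other estimators.

## 3 Exact sample complexities

In this section $\sigma$ is fixed and $d\to\infty$.

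### 3.1 Two parameters determine the error of LIME

Let $D=\log2+p\log p+q\log q$. Then $0<D=\log(2p)-q/\sigma^2$. Define
$$
W=\frac1{2v}\sup_{m\ge1}\ \sup_{u\in\mathbb R^m,\ \|u\|=1}\mathbb E_q\Big|\sum_{j=1}^mu_j(z_j-p)\Big|. \tag{3}
$$
By Lemma A.2, this is the limit of $\sup_f\|w\|$, the size of the largest explanation. The central limit theorem and Cauchy–Schwarz give $\sqrt{2/\pi}\le W/\cosh(1/(2\sigma^2))\le1$.

For a sample size $n=n_d$ and a penalty $\lambda=\lambda_d\ge0$, put
$$
\theta_d=\Phi\Big(\frac{\sigma^2(\log n-dD)}{\sqrt{vd}}\Big),\qquad \kappa_d=\frac{\lambda(2p)^d}{nv}.
$$
Informally, $\theta_d$ is the share of the kernel's mass that the samples reach, and $\kappa_d$ is the strength of the penalty relative to the expected loss.

**Theorem 3.1.** *Let $\hat w$ be the LIME estimate. Suppose $\theta_d\to\theta\in[0,1]$ and $\kappa_d\to\kappa\in[0,\infty]$.*

*(a) If $\theta+\kappa>0$, the limiting worst-case error is*
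$$
\mathcal E(\theta,\kappa)=W\Big(1-\theta+\theta\,\Big|1-\frac1{\theta+\kappa}\Big|\Big).
$$
*That is, $\sup_f\mathbb P(\|\hat w-w\|>\epsilon)$ tends to $0$ if $\epsilon>\mathcal E$, and to $1$ if $\epsilon<\mathcal E$.*

*(b) If $\theta=1$, then $\hat w=w/(1+\kappa)+o_P(1)$.*

*(c) If $\epsilon<W(1-\theta)$, every estimator $\tilde w$ computed from $n$ independent uniform masks and their predictions satisfies $\liminf_d\sup_f\mathbb P(\|\tilde w-w\|>\epsilon)\ge1/2$.*

The proof is in Appendix A.3. For $\theta>0$, unregularized LIME has error $2W(1-\theta)$, twice the lower bound in (c). The choice $\kappa=1-\theta$ attains that bound.

**Corollary 3.2.** *Fix $0<\epsilon<W$ and $0<\delta<1/2$.*

*(a) For fixed $\lambda>0$, LIME has*
$$N=(1+o(1))\,\frac{\lambda(W-\epsilon)}{v\epsilon}\,(2p)^d.$$

*(b) For $\lambda=0$, it has*
$$\log N=dD+\frac{\sqrt{vd}}{\sigma^2}\,\Phi^{-1}\Big(1-\frac\epsilon{2W}\Big)+o(\sqrt d).$$

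*(c) For $\lambda=nv(2p)^{-d}(1-\theta_d)$, it has*
$$\log N=dD+\frac{\sqrt{vd}}{\sigma^2}\,\Phi^{-1}\Big(1-\frac\epsilon{W}\Big)+o(\sqrt d).$$
*No estimator using independent uniform masks improves on this expansion.*

**Two sources of slow convergence.** Uniform masks cost $e^{dD+o(d)}$ samples, whatever the estimator. A fixed penalty multiplies this cost by $e^{dq/\sigma^2+o(d)}$. By Theorem 3.1(b), the shrinkage behind this second factor affects every model whose explanation has norm bounded away from zero.

### 3.2 GLIME needs linearly many samples, with an explicit constant

We also consider *centered GLIME*. Here $z\in\mathbb R^d$ has independent coordinates from a fixed law with mean zero, variance $v>0$ and finite fourth moment. All weights equal one, $f:\mathbb R^d\to[0,1]$ is measurable, and $w=\mathbb E[fz]/v$. This covers GLIME-Gauss, GLIME-Laplace and GLIME-Uniform of [1].

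**Theorem 3.3.** *Fix $\lambda\ge0$ and let $n/d\to\gamma\in(1,\infty]$. For GLIME-Binomial and for centered GLIME,*
$$
\|\hat w-w\|^2=\frac{\mathbb E(f-w^\top z)^2}{v(\gamma-1)}+o_P(1).
$$
*Consequently, for fixed $\epsilon>0$ and $\delta\in(0,1)$,*
$$
N^{\rm Binomial}=(1+o(1))\,d\Big(1+\frac1{4v\epsilon^2}\Big),\qquad N^{\rm centered}=(1+o(1))\,d\Big(1+\frac1{v\epsilon^2}\Big).
$$

The proof is in Appendix A.4. Under the conditions of Corollary 3.2(a), the speedup is therefore
$$
\frac{N^{\rm LIME}}{N^{\rm Binomial}}=(1+o(1))\,\frac{4\lambda\epsilon(W-\epsilon)}{1+4v\epsilon^2}\cdot\frac{(2p)^d}d.
$$

## 4 Guarantees for every dimension and kernel width

The limits above describe the regime $dq\gg1$. At the default width $\sigma=0.25$ we have $q\approx10^{-7}$, so bounds uniform in $\sigma$ are also needed.

### 4.1 Variance and regularization contribute separate terms

Define
$$
T_{\rm var}=\frac{\chi d}{s\epsilon^2},\qquad T_{\rm reg}=\frac{\lambda\omega}{qZ\epsilon},\qquad T_\delta=\min\Big\{\frac{T_{\rm var}}\delta,\ \Big(T_{\rm var}+\frac{\sqrt d}{sZ\epsilon}\Big)\log\frac1\delta\Big\}.
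$$

**Theorem 4.1.** *Let $d\ge2$, $\sigma>0$, $s\in[q,1/2]$, $\lambda\ge0$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. If $n\ge CT_\delta$, then $\mathbb P(\|\hat w-w_\tau\|>\epsilon)\le\delta$ for every $f$. Moreover,*
$$N\le C(T_\delta+T_{\rm reg}).$$

Taking $s=1/2$ and $s=q$ gives the middle row of the table. The first assertion also covers penalties proportional to $n$, for which the limit is $w_\tau$.

**Theorem 4.2.** *There is an absolute $\epsilon_0>0$ with the following property. In the setting of Theorem 4.1, let $\epsilon\le\epsilon_0$ and $\delta\le1/10$. If $Z\ge1/4$ or $T_{\rm reg}\ge T_{\rm var}$, then*
$$N\ge c\,(T_{\rm var}+T_{\rm reg}).$$

The proofs are in Appendices A.5 and A.6. For $\delta=1/10$ and $\epsilon\le\epsilon_0$, the two theorems give
$$
N^{\rm Binomial}=\Theta\Big(e^{1/\sigma^2}\Big(\frac d{\epsilon^2}+\frac{\lambda\omega}\epsilon\Big)\Big)\qquad\text{for all }d,\sigma,\lambda.
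$$
If also $\lambda=1$, $dq\le1$ and $\epsilon\ge2q\sqrt d$, they give $N^{\rm LIME}=\Theta(2^d\sqrt d\,e^{1/\sigma^2}/\epsilon)$.

The speedup requires running GLIME-Binomial with the same $\lambda$ as LIME. With the penalty $\lambda(2p)^d$, which makes their expected objectives proportional, GLIME-Binomial is exponentially slow as well.

### 4.2 Sampling distribution selection at small widths

GLIME-Binomial pays the factor $e^{1/\sigma^2}$ because it rarely removes any feature. A floor on the removal probability avoids this.

**Theorem 4.3.** *(a) Let $s=\max\{q,1/d\}$, $\lambda\le q/s$, $\epsilon\le1$ and $\delta\le1/2$. Then*
$$N\le C\,d\min\{d,1/q\}\,\epsilon^{-2}\log(1/\delta).$$

*(b) Fix $d$, $\sigma$, $\lambda$ and $\delta\le1/10$. For any sampling distribution $\mathcal P$ and weight $\pi$ with $\pi\mathcal P\propto\mu_q$, the corresponding ridge estimator satisfies*
$$\liminf_{\epsilon\to0}\epsilon^2N\ge c\,d\min\{d,1/q\}.$$
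*For $(\mathcal P,\pi)=(\mu_s,\pi_s)$, this limit inferior is also at least $c\chi d/s$.*

Thus one GLIME instance computes LIME's limit from $O(d^2\epsilon^{-2}\log(1/\delta))$ samples at every width. At high accuracy, no choice of distribution and weight beats it by more than a constant factor at $\delta=1/10$. The proof is in Appendix A.7.

## 5 Related work

**Theory of LIME.** The closest work is [1], which contains the estimators, their common limit and the observation that small weights let the penalty dominate. Its concentration argument follows Garreau and Mardaoui [3]; see also Garreau and von Luxburg [4]. Koriche, Lagniez and Tran [5] bound the fidelity and relevance errors of sparse surrogates under the same kind of local distribution. Karakaya and Ercetin [6] study information-theoretic limits of support recovery from masks.

**Banzhaf values.** Least squares under a product distribution is known to yield weighted Banzhaf values [7], and $\Pi w$ is their projection onto $\mathbf 1^\perp$. Kernel Banzhaf [8] analyzes regression for $p=1/2$. Li, Yu and Low [9] obtain $O(d\epsilon^{-2}\log(1/\delta))$ queries at fixed $p$ with unbiased averages, and they optimize the sampling distribution. Linear dependence on $d$ and the benefit of such optimization are therefore known for related estimators. Our results concern the ridge estimator (1), including its lower bounds and exact constants.

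**Importance sampling.** Chatterjee and Diaconis [10] showed that the sample size for importance sampling is governed by the exponential of a Kullback–Leibler divergence, here $e^{dD}$. We borrow their truncation of the likelihood ratio. Theorem 3.1 adds the exact error of a regression of growing dimension inside the transition window, together with its dependence on the penalty.

**Random-design regression.** The proof of Theorem 4.1 follows Oliveira's scheme [11], with moment estimates made uniform in $\sigma$. The factor $1/(\gamma-1)$ is classical for independent noise [12]. The principle that a nonlinear residual acts like noise appears in [13, 14]. We give a direct leave-one-out proof of the version needed here.

## 6 Conclusion

We determined how many samples LIME and GLIME need in high dimension, and how LIME's cost divides between its sampling distribution and its penalty. We also gave finite-sample bounds that are tight for GLIME-Binomial at fixed confidence.

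For LIME, the finite-sample bounds are matched only in the regimes of Theorems 4.2 and 4.3(b). We do not claim optimal dependence on $\delta$. All results concern the formulation of [1], with independent masks and no intercept.

## A Proofs

### A.1 Results used from the literature

**(F1)** [11, Theorem 3.1] Let $x_i\in\mathbb R^d$ be i.i.d., with $S=\mathbb E[xx^\top]$ and $\mathbb E(u^\top x)^4\le h(u^\top Su)^2$ for all $u$. If $n\ge Ch(d+\log(1/\delta))$, then $\frac1n\sum x_ix_i^\top\succeq S/2$ with probability at least $1-\delta$.

**(F2)** [15, Theorem 3.3] Let $x_i$ be centered i.i.d. Euclidean vectors with $\mathbb E\|x\|^m\le m!\,VB^{m-2}/2$ for all integers $m\ge2$. With probability at least $1-\delta$, their average has norm at most $C\sqrt{V\log(2/\delta)/n}+CB\log(2/\delta)/n$.

**(F3)** [16] A matrix $M$ with independent centered entries satisfies
$$
\mathbb E\|M\|\le C\Big[\max_i\Big(\sum_j\mathbb EM_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EM_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EM_{ij}^4\Big)^{1/4}\Big].
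$$

**(F4)** (Marchenko–Pastur and Bai–Yin [17]) Let $\Xi$ be $n\times d$ with i.i.d. entries from a fixed law with mean zero, variance one and finite fourth moment. Let $n/d\to\gamma\in(1,\infty)$. In probability, the extreme eigenvalues of $\Xi^\top\Xi/n$ tend to $(1\pm\gamma^{-1/2})^2$, and its spectral distribution tends to a law $F_\gamma$ with $\int x^{-1}dF_\gamma=\gamma/(\gamma-1)$.

### A.2 Basic estimates

**Change of measure.** Let $L=\pi_s/Z=d\mu_q/d\mu_s$. The definition of $\pi_s$ and the product form of $L^2\mu_s$ give
$$
L\le\frac1Z,\qquad L\le\frac q{sZ}\ \text{ if }k\ge1,\qquad \mathbb E_s[L^2g]=\chi\,\mathbb E_t[g]\ \text{ for all }g, \tag{4}
$$
where
$$
t=\frac{q^2/s}{1+(s-q)^2/(s(1-s))}\in\Big[\frac{q^2}{2s},\frac{q^2}s\Big]\subset[q^2,q].
$$
A subscript $i$ denotes evaluation at $z_i$, and $\hat\Sigma=\frac1n\sum L_iz_iz_i^\top$.

**Whitening.** Put
$$y=\Sigma^{-1/2}z=\Pi z/\sqrt v+\psi\,\mathbf e,\qquad \psi=\mathbf e^\top z/\sqrt{v+p^2d}\in[0,2].$$
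We have $\|\Pi z\|^2=k(d-k)/d\le k$. For a unit vector $u\perp\mathbf 1$, the variable $u^\top z$ is a sum of independent centered terms under any $\mu_t$. Hence $\mathbb E_t(u^\top z)^4\le3t^2+t\sum u_j^4$. For every unit vector $u$, it follows that
$$
\mathbb E_t(u^\top y)^4\le C(1+t/v^2). \tag{5}
$$

**Lemma A.1.** *Let $\tau\ge0$ and $r_\tau=f-w_\tau^\top z$.*

1. *$\Pi w_\tau=\mathbb E_q[f\Pi z]/(v+\tau)$, $|\mathbf e^\top w_\tau|\le2/\sqrt d$, and $\|w-w_\tau\|\le C\tau\omega/q$.*
2. *For $t\le q$ and integers $m\ge2$, $\mathbb E_t[k|r_\tau|^m]\le C^mm!\,dt$. Also $r_\tau(\mathbf 1)^2\le Cd(v+\tau)$.*
3. *Some $f$ has $\|\Pi w\|\ge c\omega$.*
4. *For the parity function $f=1\{k\text{ odd}\}$, we have $w=b\mathbf 1/d$ with $b\in[0,1]$, and $|r_0|\le1$. Moreover, $\mathbb E_t[r_0^2\|\Pi z\|^2]\ge c\,dt$ for all $t\in[q^2,q]$.*

*Proof.* (1) The identity follows from (2). Bessel's inequality gives $\|\Sigma^{1/2}w_\tau\|\le\|\Sigma^{1/2}w\|\le1$. Thus $|\mathbf e^\top w_\tau|\le2/\sqrt d$ and $\|\Pi w_\tau\|^2\le1/v$.

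The vector $\Pi w$ is the projection of the vector with entries $\mathbb E_q[f\mid z_j=1]-\mathbb E_q[f\mid z_j=0]\in[-1,1]$. Hence $\|\Pi w_\tau\|_\infty\le2$ and $\|w\|\le C\omega$. The last bound follows from $w-w_\tau=\tau(\Sigma+\tau I)^{-1}w$.

(2) We have $|r_\tau|\le3+|U|$, where $U=(\Pi w_\tau)^\top z$. Under $\mu_t$, $U$ is a sum of independent centered terms bounded by $2$, with total variance at most $1$. Bernstein's inequality gives $\mathbb E_t|U|^m\le C^mm!$. Setting one coordinate to zero changes $U$ by at most $2$, so $\mathbb E_t[|r_\tau|^m\mid z_j=0]\le C^mm!$. Multiply by $t$ and sum over $j$.

If $dq\ge1/2$, the second claim follows from $|r_\tau(\mathbf 1)|\le3$. Otherwise $\mu_q(\mathbf 1)\ge1/2$. Comparing the population objective at $w_\tau$ and at $f(\mathbf 1)\mathbf 1/d$ then gives $r_\tau(\mathbf 1)^2/2\le dq+\tau/d$.

(3) Let $u\perp\mathbf 1$ be a unit vector with $2\lfloor d/2\rfloor$ nonzero entries of equal magnitude, and let $f=1\{u^\top z>0\}$. Hölder's inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ yields
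$$
u^\top w=\frac{\mathbb E_q|u^\top z|}{2v}\ge\frac c{\sqrt{q+1/d}}\ge c'\omega.
$$

(4) By symmetry $w=b\mathbf 1/d$, where $b=\mathbb E_q[f(1-k/d)]/\mathbb E_q(1-k/d)^2$. A $\mathrm{Bin}(m,t)$ variable is odd with probability $(1-(1-2t)^m)/2$. For $t\le1/2$ this is at most $1/2$, and it is at least $t$ when $m\ge1$. Hence $0\le b\le(p/2)/p^2\le1$, so $|r_0|\le1$. For odd $k$ we also get $r_0\ge(1-2q+k/d)/2$.

Writing $k(d-k)$ as a sum over ordered pairs of coordinates gives
$$
\mathbb E_t[r_0^2\|\Pi z\|^2]=(d-1)t(1-t)\,\mathbb E'[r_0^2],
$$
where under $\mathbb E'$ we have $k=1+J$ with $J\sim\mathrm{Bin}(d-2,t)$.

If $q\le1/3$ or $d\le3$, then $r_0\ge1/6$ whenever $J$ is even, which has probability at least $1/2$. Otherwise $t\ge1/9$ and $d\ge4$, and
$$
\mathbb E'|r_0|\ge\frac{\mathbb E[J\,1\{J\text{ even}\}]}{2d}=\frac{(d-2)t}{2d}\,\mathbb P(\mathrm{Bin}(d-3,t)\text{ odd})\ge\frac{t^2}4.
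$$
In both cases $\mathbb E'[r_0^2]\ge c$. ∎

### A.3 Proof of Theorem 3.1 and Corollary 3.2

Here constants may depend on $\sigma$, $\theta$ and $\kappa$. We first compute a supremum over models, then approximate $\hat w$ by a deterministic vector.

**Lemma A.2.** *If $\varphi=\varphi_d$ are uniformly bounded functions of $k$, then*
$$
\sup_f\frac1v\big\|\mathbb E_q[f\varphi\,\Pi z]\big\|=W\,\mathbb E_q|\varphi|+o(1).
$$

*Proof.* Let $u$ range over unit vectors orthogonal to $\mathbf 1$. Symmetry gives $\mathbb E_q[\varphi\,u^\top z]=0$. Optimizing over $f$ for each $u$ therefore shows that the left side equals $\sup_u\mathbb E_q[|\varphi||u^\top z|]/(2v)$.

Put $g(j)=\mathbb E_q[|u^\top z|\mid k=j]$. Generate the zero sets of all sizes as initial segments of one random permutation. The sum of $u$ over a uniform set of size $m$ has second moment $\frac{m(d-m)}{d(d-1)}\le\frac md$. Hence $|g(j)-g(j')|\le\sqrt{|j-j'|/d}$. With $k'$ an independent copy of $k$,
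$$
\mathbb E_q|g(k)-\mathbb E_qg(k)|\le\mathbb E\sqrt{|k-k'|/d}\le d^{-1/4}.
$$
Thus $\mathbb E_q[|\varphi||u^\top z|]=\mathbb E_q|\varphi|\,\mathbb E_q|u^\top z|+o(1)$, uniformly in $u$.

Finally, $\sup_u\mathbb E_q|u^\top z|/(2v)\to W$. It is at most $W$ by definition. Conversely, pad any fixed vector in (3) with zeros. Applying $\Pi$ moves it by at most $\sqrt{m/d}$, which changes the expectation by $o(1)$. ∎

**Splitting the masks.** Take $s=1/2$, so that $\tau=v\kappa_d$. Under $\mu_q$, the variable $\log L=d\log(2p)-k/\sigma^2$ has mean $dD$ and variance $dv/\sigma^4$. Define
$$
A=\{L\le n/d^3\},\qquad H=\{n/d^3<L\le nd\}.
$$
Since $\log d=o(\sqrt d)$, the central limit theorem gives $\mu_q(A)\to\theta$ and $\mu_q(H)\to0$. By Markov's inequality, $\mu_{1/2}(L>nd)\le1/(nd)$. So with probability at least $1-1/d$, every sample lies in $A\cup H$. Call this event $\Omega$.

We claim that if $\theta+\kappa>0$, then
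$$
\hat w-w=\frac1v\,\mathbb E_q[f\varphi\,\Pi z]+o_P(1),\qquad \varphi=\frac{1_A}{\theta+\kappa}-1. \tag{6}
$$

**Samples in $A$.** Suppose first that $\theta>0$. Let
$$
G=\frac1n\sum_{z_i\in A}L_iy_iy_i^\top,\qquad g=\frac1n\sum_{z_i\in A}L_if_iy_i,
$$
with means $\bar G$ and $\bar g$. Since $\|y\|^2\le Cd$,
$$
\mathbb E\|G-\bar G\|_F^2+\mathbb E\|g-\bar g\|^2\le d^{-3}\,\mathbb E_q[\|y\|^4+\|y\|^2]\le C/d. \tag{7}
$$
Permutation symmetry gives $\bar G=\theta'\Pi+\theta''\mathbf e\mathbf e^\top$, where
$$\theta'=\mathbb E_q\big[1_A\|\Pi y\|^2\big]/(d-1),\qquad \theta''=\mathbb E_q[1_A\psi^2].$$
Both $\|\Pi y\|^2/(d-1)$ and $\psi^2$ are bounded and tend to $1$ in $\mu_q$-probability. Therefore $\theta',\theta''\to\theta$.

Define the deterministic vector $\beta^*=(\bar G+\tau\Sigma^{-1})^{-1}\bar g$. Bessel's inequality gives $\|\bar g\|\le1$, so $\|\beta^*\|\le C$.

**Samples in $H$.** Use coordinates $\beta=\Sigma^{1/2}u$. On $\Omega$, the objective (1) divided by $nZ$ equals $Q+R$, where
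$$
Q(\beta)=\frac1n\sum_{z_i\in A}L_i(f_i-\beta^\top y_i)^2+\tau\beta^\top\Sigma^{-1}\beta,\qquad R(\beta)=\frac1n\sum_{z_i\in H}L_i(f_i-\beta^\top y_i)^2.
$$
Cauchy–Schwarz and (5) give $\mathbb ER(\beta^*)\le C\mu_q(H)^{1/2}\to0$. By (7),
$$\tfrac12\nabla Q(\beta^*)=(G-\bar G)\beta^*-(g-\bar g)=o_P(1).$$
Since $R\ge0$, the minimizer $\hat\beta$ satisfies $Q(\hat\beta)\le Q(\beta^*)+R(\beta^*)$. Expanding $Q$ around $\beta^*$ gives
$$
(\theta-o_P(1))\|\hat\beta-\beta^*\|^2\le o_P(1)\|\hat\beta-\beta^*\|+o_P(1).
$$
Hence $\hat w=\Sigma^{-1/2}\beta^*+o_P(1)$.

The $\Pi$-component of $\Sigma^{-1/2}\beta^*$ is $\mathbb E_q[f1_A\Pi z]/(v(\theta'+\kappa_d))$, and its $\mathbf e$-component is $O(d^{-1/2})$. Subtracting $w$ and using Lemma A.1(1) proves (6).

**The case $\theta=0$.** Now $\kappa>0$, so $\tau$ is bounded below. Comparing the objective at $\hat w$ and at $0$ gives, on $\Omega$,
$$\tau\|\hat w\|^2\le\frac1n\sum_{z_i\in A\cup H}L_i.$$
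The right side has mean $\mu_q(A\cup H)\to0$, so $\hat w=o_P(1)$. Bessel's inequality gives $\|\mathbb E_q[f1_A\Pi z]\|\le\sqrt{v\mu_q(A)}\to0$. Thus (6) holds again.

**Parts (a) and (b).** We have $W\,\mathbb E_q|\varphi|\to\mathcal E(\theta,\kappa)$, so (a) follows from (6) and Lemma A.2. If $\theta=1$, Bessel's inequality lets us replace $1_A$ by $1$ in (6), which gives (b).

**Part (c).** Apply Lemma A.2 with $\varphi=1\{L>nd\}$, and let $f$ attain the supremum. Put $f_+=f\varphi$ and $f_-=(1-f)\varphi$. Since $\mathbb E_q[\varphi\,\Pi z]=0$, their explanations have opposite $\Pi$-components. They are therefore at distance at least $2W(1-\theta)-o(1)$, which eventually exceeds $2\epsilon$.

On $\Omega$ the two models produce identical data, and any output misses one of the two explanations by more than $\epsilon$. So the two failure probabilities sum to at least $1-1/d$. ∎

**Proof of Corollary 3.2.** For (a), let $n_*$ be the stated leading term, and fix $\eta\in(0,1)$. Since $\log(2p)>D$, every sequence $n\ge(1-\eta)n_*$ has $\theta=1$. The error is then $\mathcal E(1,\kappa)=W\kappa/(1+\kappa)$. It is strictly increasing in $\kappa$ and equals $\epsilon$ at $n=n_*$.

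The guarantee therefore fails at $\lceil(1-\eta)n_*\rceil$ for large $d$. Suppose it failed at some $n_d\ge(1+\eta)n_*$ for infinitely many $d$. A subsequence on which $\kappa_d$ converges would contradict Theorem 3.1(a).

For (b) and (c), apply the same argument with $\log n$ shifted by $\pm\eta\sqrt d$. The relevant errors are $\mathcal E(\theta,0)=2W(1-\theta)$ and $\mathcal E(\theta,1-\theta)=W(1-\theta)$. The optimality claim follows from Theorem 3.1(c). ∎

### A.4 Proof of Theorem 3.3

Here constants may depend on the coordinate law, $\gamma$ and $\lambda$. Let $\xi=(z-\mathbb Ez)/\sqrt v$. In the centered case put $x=y=\xi$ and $\Sigma=vI$. In the binomial case put $x=\Pi\xi$, regarded as an isotropic vector in $\mathbf 1^\perp$.

Let $X$ have rows $x_i^\top$, let $X^+$ be its pseudoinverse, and put $P=XX^+$. By interlacing, $X^\top X/n$ has limiting spectral law $F_\gamma$ when $\gamma<\infty$. With probability tending to one, its spectrum lies in a fixed compact interval $K\subset(0,\infty)$.

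**Lemma A.3.** *Let $1<\gamma<\infty$. Suppose $\rho=\rho_d(z)$ satisfies $\mathbb E\rho^4\le C$ and $\mathbb E[\rho x]=0$. Let $\boldsymbol\rho$ be its vector of sample values. Then*
$$
\frac1n\|P\boldsymbol\rho\|^2=\frac{\mathbb E\rho^2}\gamma+o_P(1),\qquad \|X^+\boldsymbol\rho\|^2=\frac{\mathbb E\rho^2}{\gamma-1}+o_P(1).
$$

*Proof.* Fix $a>0$. Let $\beta$ minimize $\|\boldsymbol\rho-X\beta\|^2+na\|\beta\|^2$, with minimum value $J$. Define $\beta^{(i)}$ and $J^{(i)}$ by omitting sample $i$ and keeping the penalty. Set
$$S(a)=\boldsymbol\rho^\top X\beta/n=(\|\boldsymbol\rho\|^2-J)/n.$$

**Concentration of $S(a)$.** We have $a\|\beta^{(i)}\|^2\le\|\boldsymbol\rho\|^2/n$, and $\beta^{(i)}$ is independent of $x_i$. So $x_i^\top\beta^{(i)}$ has bounded fourth moment. Also
$$0\le J-J^{(i)}\le(\rho_i-x_i^\top\beta^{(i)})^2.$$
The Efron–Stein inequality gives $\operatorname{Var}J=O(n)$. Hence $\operatorname{Var}S(a)=O(1/n)$.

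**Mean of $S(a)$.** The Sherman–Morrison formula gives $x_i^\top\beta=h_i\rho_i+(1-h_i)x_i^\top\beta^{(i)}$, where
$$
h_i=x_i^\top(X^\top X+naI)^{-1}x_i=\frac{Q_i}{1+Q_i},\qquad Q_i=x_i^\top\Big(\sum_{j\ne i}x_jx_j^\top+naI\Big)^{-1}x_i.
$$
Given the other samples, $Q_i$ is a quadratic form in independent coordinates, with variance at most $Cd/(na)^2$. Its conditional mean is the trace of the inverse matrix, which converges by (F4). Hence $h_i\in[0,1]$ converges in probability to a constant. That constant is
$$
h(a)=\lim\frac1n\mathbb E\sum_ih_i=\frac1\gamma\int\frac\ell{\ell+a}\,dF_\gamma(\ell).
$$
The variable $\rho_ix_i^\top\beta^{(i)}$ is centered and bounded in $L^2$. Therefore $\mathbb ES(a)=h(a)\,\mathbb E\rho^2+o(1)$.

**Removing the auxiliary penalty.** Let $\nu$ be the spectral measure of $X^\top X/n$ at the vector $X^\top\boldsymbol\rho/n$. Then $S(a)=\int(\ell+a)^{-1}d\nu$. We have shown that
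$$
\int\phi\,d\nu=\frac{\mathbb E\rho^2}\gamma\int\ell\,\phi(\ell)\,dF_\gamma(\ell)+o_P(1)
$$
for each $\phi(\ell)=(\ell+a)^{-1}$.

These functions span a dense subspace of $C(K)$, because a signed measure annihilating them has zero Stieltjes transform. With probability tending to one, $\nu$ is supported in $K$ and has mass at most $CS(1)=O_P(1)$. So the identity extends to all continuous $\phi$ on $K$. Taking $\phi=\ell^{-1}$ and $\phi=\ell^{-2}$ proves the lemma. ∎

**The error for $\lambda=0$.** Let $r=f-w^\top z$, and let $Y$ have rows $y_i^\top$. We have $\mathbb E[ry]=0$. Since $\|\Sigma^{1/2}w\|\le1$, we also have $\mathbb Er^4\le C$. When $Y$ has full column rank, $\Sigma^{1/2}(\hat w-w)=Y^+\mathbf r$.

If $\gamma=\infty$, then (F1) gives $Y^\top Y\succeq nI/2$ with probability tending to one. Since $\mathbb E\|Y^\top\mathbf r/n\|^2\le Cd/n$, the error is $o_P(1)$. If $\gamma<\infty$, the centered case is Lemma A.3 with $\rho=r$.

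In the binomial case $Y=[X,\boldsymbol\psi]$, where $\mathbb E[\psi x]=0$, $\mathbb E\psi^2=1$ and $\mathbb E[r\psi]=0$. Apply Lemma A.3 and the law of large numbers to $\psi$ and $r\pm\psi$. This gives
$$
\tfrac1n\|(I-P)\boldsymbol\psi\|^2=1-\tfrac1\gamma+o_P(1),\qquad \tfrac1n\boldsymbol\psi^\top(I-P)\mathbf r=o_P(1). \tag{8}
$$
The coefficient $\alpha$ of $\boldsymbol\psi$ in $Y^+\mathbf r$ is the second quantity divided by the first, so $\alpha=o_P(1)$. The other coefficients are $X^+(\mathbf r-\alpha\boldsymbol\psi)=X^+\mathbf r+o_P(1)$. Since $\Sigma$ acts as $vI$ on $\mathbf 1^\perp$, the error formula follows.

**A fixed penalty.** In every case $Y^\top Y\succeq cnI$ with probability tending to one. Only the binomial case with finite $\gamma$ needs an argument. There, (8) gives $\|Xu+\alpha\boldsymbol\psi\|\ge c\sqrt n|\alpha|$ for all $u,\alpha$. We also have $\|Xu+\alpha\boldsymbol\psi\|\ge c\sqrt n\|u\|-2\sqrt n|\alpha|$, and the two bounds together prove the claim.

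The whitened estimates with and without the penalty therefore satisfy
$$
\hat\beta_\lambda-\hat\beta_0=-\lambda(Y^\top Y+\lambda\Sigma^{-1})^{-1}\Sigma^{-1}\hat\beta_0=O_P(1/n).
$$

**The worst model.** In the centered case $\mathbb Er^2\le1$, with equality for $f\equiv1$.

In the binomial case, comparison with the surrogate $\mathbf 1^\top z/(2pd)$ gives $\mathbb Er^2\le1/4+o(1)$. For parity, $\operatorname{Var}f\to1/4$, and $\operatorname{Var}(w^\top z)\to0$ by Lemma A.1(4). Hence $\sup_f\mathbb Er^2\to1/4$.

Solving for the $\gamma$ at which the worst-case error equals $\epsilon$, and using the subsequence argument of Corollary 3.2, gives both formulas for $N$. ∎

### A.5 Proof of Theorem 4.1

**Lower bound on $\hat\Sigma$.** By (4) and (5), the vector $\sqrt L\,z$ satisfies (F1) with $h=C\chi/s$. So $\hat\Sigma\succeq\Sigma/2$ with probability at least $1-\delta/2$ whenever $n\ge C\chi(d+\log(1/\delta))/s$. The assumption $n\ge CT_\delta$ implies this condition.

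**Reduction to an average.** The normal equations give
$$(\hat\Sigma+\tau I)(\hat w-w_\tau)=\frac1n\sum_iL_ir_\tau(z_i)z_i-\tau w_\tau,$$
and the right side is centered. Define
$$\zeta=\frac{L\,r_\tau\,(\Sigma+\tau I)^{-1/2}z}{\sqrt{v+\tau}},$$
and let $\bar\zeta$ be its sample average. On the preceding event, taking the inner product with $\hat w-w_\tau$ yields
$$
\|\hat w-w_\tau\|\le\frac{\|(\Sigma+\tau I)^{1/2}(\hat w-w_\tau)\|}{\sqrt{v+\tau}}\le2\|\bar\zeta-\mathbb E\zeta\|. \tag{9}
$$

**Moments of $\zeta$.** Put $B=\sqrt d/(sZ)$. For $k\ge1$ we have $\|y\|^2\le2k/v$, so $\|\zeta\|\le L|r_\tau|\sqrt{2k}/v$. By (4), $L\sqrt{2k}/v\le CB$. Lemma A.1(2) now gives, for $m\ge2$,
$$
\mathbb E_s\big[\|\zeta\|^m1\{k\ge1\}\big]\le(CB)^{m-2}\,\frac{2\chi}{v^2}\,\mathbb E_t[k|r_\tau|^m]\le C^mm!\,B^{m-2}\,\frac{\chi d}s.
$$
At $z=\mathbf 1$, the same lemma gives $\|\zeta\|\le C\sqrt d\,L\le CB$. Since $\mu_s(\mathbf 1)L(\mathbf 1)^2\le\chi$, this point contributes at most $C^mB^{m-2}\chi d$.

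**Concentration of $\hat w$.** Markov's inequality with $m=2$ bounds (9) by $\epsilon$ when $n\ge CT_{\rm var}/\delta$. Centering costs at most a factor $2^m$ in the moments, so (F2) gives the same bound under the second condition in $T_\delta$. In each case the failure probability is at most $\delta/2$. This proves the first assertion.

Lemma A.1(1) gives $\|w_\tau-w\|\le\epsilon/2$ once $n\ge CT_{\rm reg}$. Applying the first assertion with $\epsilon/2$ proves the second. ∎

### A.6 Proof of Theorem 4.2

Let $T=\max\{T_{\rm var},T_{\rm reg}\}$ and $n=\lceil c_0T\rceil$. We first choose a small absolute constant $c_0$, and then choose $\epsilon_0$ small in terms of $c_0$. The constants $c,C$ below do not depend on $c_0$.

For $\epsilon\le\epsilon_0$ we have $C\chi d/s\le n\le2c_0T$. By Appendix A.5, with probability at least $0.99$ the inequalities (9) hold with
$$
\|\bar\zeta-\mathbb E\zeta\|\le C\epsilon/\sqrt{c_0}. \tag{10}
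$$
It suffices to find a model for which the guarantee fails at this $n$.

**Case $T=T_{\rm reg}$.** Here $\tau\ge q\epsilon/(2c_0\omega)$. For the model in Lemma A.1(3),
$$
\|w-w_\tau\|\ge\frac\tau{v+\tau}\|\Pi w\|\ge\frac{c\epsilon}{c_0}.
$$
By (10), the error is at least $(c/c_0-C/\sqrt{c_0})\epsilon$ with probability at least $0.99$. This exceeds $\epsilon$ when $c_0$ is small.

**Case $T=T_{\rm var}$ and $Z\ge1/4$.** Here $\tau\le q\epsilon/c_0\le q$. Take the parity function, and put $\Delta=\hat w-w$ and $X_i=L_ir_0(z_i)\Pi z_i$. Since $\Pi w=0$, the projected normal equations read
$$
\bar X=(\Pi\hat\Sigma\Pi+\tau I)\,\Pi\Delta+(\mathbf e^\top\Delta)\,\Pi\hat\Sigma\mathbf e. \tag{11}
$$

*The left side.* The $X_i$ are centered. By (4) and Lemma A.1(4),
$$V:=\mathbb E\|X_i\|^2\ge c\chi dq^2/s,\qquad \|X_i\|^2\le16dq^2/s^2\le CV/s\le nV.$$
Therefore $\mathbb E\|\sum X_i\|^4\le3n^2V^2+n\,\mathbb E\|X_i\|^4\le4n^2V^2$. By the Paley–Zygmund inequality, with probability at least $9/64$,
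$$
\|\bar X\|\ge\tfrac12\sqrt{V/n}\ge cq\epsilon/\sqrt{c_0}. \tag{12}
$$

*The first term on the right.* Let $M$ have rows $(z_i-(1-s)\mathbf 1)^\top$. Since $\Pi\mathbf 1=0$, (4) gives
$$\Pi\hat\Sigma\Pi\preceq\frac{4q}{sn}\,\Pi M^\top M\Pi.$$
As $ns\ge d$, (F3) gives $\mathbb E\|M\|\le C\sqrt{ns}$. Hence $\|\Pi\hat\Sigma\Pi+\tau I\|\le Cq$ with probability at least $0.99$.

*The second term on the right.* The vector $\Pi\hat\Sigma\mathbf e$ is a centered average, and
$$\mathbb E\|\Pi\hat\Sigma\mathbf e\|^2\le\chi d^2t/n\le dq^2\epsilon^2/c_0.$$
Its norm is thus at most $10\sqrt d\,q\epsilon/\sqrt{c_0}$ with probability at least $0.99$.

By (9) and (10), $\sqrt d\,|\mathbf e^\top(\hat w-w_\tau)|\le C\epsilon/\sqrt{c_0}$. By (2) and Lemma A.1(1), $\sqrt d\,|\mathbf e^\top(w_\tau-w)|\le C\tau$. So the second term in (11) has norm at most $Cq\epsilon^2c_0^{-3/2}\le q\epsilon$.

All these events hold together with probability at least $9/64-0.03>1/10$. On their intersection, $\|\Delta\|\le\epsilon$ would force $\|\bar X\|\le Cq\epsilon$. This contradicts (12) when $c_0$ is small. ∎

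### A.7 Proof of Theorem 4.3

**Part (a).** For this $s$ we have $Z\ge(1-1/d)^d\ge1/4$, $\chi\le4$ and $1/s=\omega^2$. The condition on $\lambda$ gives $T_{\rm reg}\le4\omega/(s\epsilon)\le4d\omega^2/\epsilon^2$. Now apply Theorem 4.1.

**Part (b).** Let $L=d\mu_q/d\mathcal P$, take the parity function, and put $U=|r_0|\,\|\Pi z\|$. The sample space is finite. By the normal equations and the central limit theorem, $\sqrt n\,\Pi(\hat w-w)$ converges in law to a centered Gaussian vector $G$ with
$$V:=\mathbb E\|G\|^2=\mathbb E_{\mathcal P}[L^2U^2]/v^2.$$
Since $\mathbb E\|G\|^4\le3V^2$, the Paley–Zygmund inequality gives $\mathbb P(\|G\|^2>V/4)\ge3/16$. The guarantee therefore fails at $n=\lfloor V/(4\epsilon^2)\rfloor$ for all small $\epsilon$. Hence $\liminf_{\epsilon\to0}\epsilon^2N\ge V/4$.

For $\mathcal P=\mu_s$, (4) and Lemma A.1(4) give $V\ge c\chi d/s$.

For general $\mathcal P$, Lemma A.1(4) gives $\mathbb E_qU^2\ge c\,dq$ and $\mathbb E_qU^4\le\mathbb E_qk^2\le dq(1+dq)$. By Jensen's and Hölder's inequalities,
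$$
V\ge\frac{(\mathbb E_qU)^2}{v^2}\ge\frac{(\mathbb E_qU^2)^3}{v^2\,\mathbb E_qU^4}\ge\frac{c\,d^2}{1+dq}\ge c'd\min\{d,1/q\}.\qquad∎
$$
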